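\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,fullpage,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\h{\bm h}
\def\M{\bm M}
\def\A{\bm A}
\def\mC{\mathcal C}
\def\mF{\mathcal F}
\def\mH{\mathcal H}
\def\mL{\mathcal L}
\def\K{\mathsf K}
\def\dd{\mathsf d}
\def\cp{\mathfrak c}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\textbf{Noisy Plastic Linear Networks in High Dimensions:\\ An Exact Solution and Connections to Conformal Maps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the non-stationary dynamical mean field theory (DMFT) of a linear recurrent network that is driven by white noise and whose couplings follow a Hebbian or anti-Hebbian rule without decay. The initial couplings can be any norm-bounded ensemble, normal or not, whose frozen correlation function has a large system limit. The nonlinear two-time equations reduce to one triangular factorization of a kernel that is explicit in frequency space. For anti-Hebbian plasticity with nonzero noise, we then determine the late-time behavior of the mean field solution. It is governed by a planar domain $\Omega$ cut out by the mean square resolvent, whose boundary we assume to be nondegenerate and disjoint from the spectrum. If $\Omega$ is simply connected, the correlation function converges to a stationary state given by the Riemann map of $\Omega$. If $\Omega$ has holes, no stationary state is reached: the solution is asymptotically quasi-periodic, and its activity is given by a Riemann theta function. For Hebbian plasticity with nonzero noise, zero initial state and a nonnegative frozen correlation function, we find the sharp threshold between convergence and finite-time blowup. As applications, we obtain closed form phase boundaries for shifted Ginibre couplings, and we show that two free products of projections with the same spectrum have different weak-plasticity exponents.
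\end{abstract}

\tableofcontents

\section{Introduction}

Many high dimensional systems modify the random matrix that drives them. In neuroscience, the synapses of a recurrent circuit respond to its activity \cite{clark,magnasco}. In machine learning, the weights of a wide network accumulate outer products of its own signals \cite{bp22}. Dynamical mean field theory (DMFT) reduces such systems to closed equations for two-time functions. For linear dynamics with a frozen matrix, a Fourier transform solves these equations. Once the matrix evolves they become nonlinear and lose time translation invariance, and one usually integrates them numerically or assumes that a stationary state is reached.

The simplest model of this kind is a linear network with a Hebbian or anti-Hebbian rule. Bordelon and Pehlevan \cite[Section 9.1]{bp} derived its DMFT for symmetric Gaussian (GOE) couplings without noise. They noted that their frequency space solution is lost, and found an approximate steady state by numerical integration. The same work shows that the dynamics of a \emph{frozen} non-normal matrix are not determined by its spectrum, so that a two-frequency correlation function is needed. Here we show that this frozen function also solves the plastic problem, for general couplings and in the presence of noise. Whether a noisy anti-Hebbian network settles down turns out to be a question about the topology of one planar domain.

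Related work has mostly considered other regimes. Clark and Abbott \cite{clark} study stationary states of a nonlinear network with decaying plasticity, and Fournier and Urbani \cite{fournier} integrate non-stationary equations for a related model. Lauditi, Pehlevan and Bordelon \cite{lauditi} compute the spectrum of the learned matrix in the GOE model from its DMFT. Noisy linear networks with slow plasticity are treated by averaging in \cite{magnasco,galtier}. Without noise, the finite system below conserves $\M\M^\top+\frac{\gamma}{N}\h\h^\top$ and is a matrix Riccati equation in the Chandrasekhar form of Kailath \cite{kailath}. Noise destroys this conservation law, and we know of no earlier solution of the noisy mean field equations.

Our tools are classical. We use the Gelfand--Levitan--Krein factorization \cite{gk,dyson} and the displacement derivative of \cite{ks95}. The late-time analysis follows the strategy of Widom \cite{widom} for extremal polynomials on several curves, together with the Kerzman--Stein comparison with the Cauchy kernel \cite{kerzman}. The resulting activity has the form of the Its--Matveev formula \cite{its}, and its mean is a capacity, as is the mean intensity of a soliton condensate \cite{bertola}.

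\subsection*{Plan for this Paper}
The limit $N\to\infty$ is always taken before $t\to\infty$. After setting up the model in Section \ref{sec:model}, we establish the following.
\begin{itemize}
\item \textbf{Exact Solution.} For either sign of plasticity and any noise level, the DMFT is solved by factorizing the kernel with Laplace transform \eqref{eq:Qhat} (Theorem \ref{thm:exact}).
\item \textbf{Anti-Hebbian Dynamics at Late Times.} For nonzero noise and regular parameter values, the solution becomes stationary if and only if the domain $\Omega$ is simply connected. We compute the stationary state in that case and the quasi-periodic activity in the other (Theorem \ref{thm:late}). This is our main result.
\item \textbf{Hebbian Runaway.} For a noisy network started at zero whose frozen correlation function is nonnegative, we find the exact threshold for blowup (Theorem \ref{thm:hebb}).
\item \textbf{Random Matrix Examples.} We apply these results to GOE and shifted Ginibre couplings, and to asymmetric and symmetrized free products of projections (Section \ref{sec:examples}).
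\end{itemize}

\paragraph{Notation.} We write $\tr$ for the normalized trace, and identify a kernel $X(t,s)$ with its integral operator. The part of $X$ with $s\le t$ is $X_<$, its translate is $X^T(t,s)=X(T+t,T+s)$, its transpose is $X^\top$, and $\hat X(z,w)=\iint e^{-zt-ws}X(t,s)\,dt\,ds$. The symbol $*$ is convolution in both variables and $\delta$ is the kernel of the identity, so that $(\delta*X)(t,s)=\int_0^{t\wedge s}X(t-u,s-u)\,du$ and $\hat\delta=1/(z+w)$. The directional derivative $\dd=\partial_t+\partial_s$ obeys the product rule for compositions of lower triangular kernels. We write $X\preceq X'$ when $X'-X$ is a positive semidefinite kernel. The constant $c$ may change from line to line.

\section{Plastic Linear Dynamical Systems}\label{sec:model}

We consider a state $\h(t)\in\mathbb R^N$ and couplings $\M(t)\in\mathbb R^{N\times N}$ that obey
\begin{align}\label{eq:model}
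d\h=-\M(t)\h\,dt+\sigma\,d\bm W,\qquad \frac{d}{dt}\M(t)=\frac{\gamma}{N}\h\h^\top,\qquad \h(0)\sim\mathcal N(0,c_0\bm I).
\end{align}
The standard Brownian motion $\bm W$, the vector $\h(0)$ and the matrix $\M(0)$ are independent. The rule is anti-Hebbian for $\gamma>0$ and Hebbian for $\gamma<0$. We set
\[
\kappa=\gamma\sigma^2,\qquad \A_N=-\M(0).
\]

\paragraph{The Frozen Two-Point Function} We assume throughout that $\|\A_N\|\le r$ for large $N$, and that $\tr\A_N^j(\A_N^\top)^k$ converges for all $j,k\ge0$. For random matrices this should hold almost surely, with deterministic limits. The limits define a semi-inner product on polynomials. Completing it gives a real Hilbert space $\mathsf V$, a unit vector $e$ (the constant polynomial) and an operator $A$ (multiplication by the variable), with $\|A\|\le r$ and
\[
\langle A^je,A^ke\rangle=\lim_{N\to\infty}\tr\A_N^j(\A_N^\top)^k .
\]
Let $\Lambda$ be the spectrum of $A$ on the complexification of $\mathsf V$. It is $[-2,2]$ for GOE matrices and the closed unit disk for Ginibre matrices. We define
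\begin{align}
C_0(t,s)=\langle e^{tA}e,e^{sA}e\rangle,\qquad \xi(z)=(z-A)^{-1}e,\qquad \mC(z,\bar w)=\langle\xi(z),\xi(w)\rangle .
\end{align}
Thus $C_0$ is the correlation function of the frozen noiseless network, and $\mC$ continues $\hat C_0$ analytically off $\Lambda$. It is the two-frequency function of \cite{bp} in Laplace variables.

\paragraph{Mean Field Equations} Given a continuous kernel $X$, let $R_z(t,s)$, which is entire in $z$, solve
\begin{align}\label{eq:resp}
\partial_tR_z(t,s)=zR_z(t,s)-\gamma\int_s^tX(t,u)R_z(u,s)\,du,\qquad R_z(s,s)=1 .
\end{align}
The DMFT for the correlation function is $C=\mF[C]$, where
\begin{align}\label{eq:dmft}
\mF[X](t,s)=c_0\langle R_A(t,0)e,R_A(s,0)e\rangle+\sigma^2\int_0^{t\wedge s}\langle R_A(t,u)e,R_A(s,u)e\rangle\,du .
\end{align}
By variation of constants, this holds exactly when $C(t,s)=\langle h_t,h_s\rangle$ for a path in the Hilbert space $\mathsf V\otimes(\mathbb R\oplus L^2(0,\infty))$ that solves
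\begin{align}\label{eq:hilbert}
h_t=e\otimes\big(\sqrt{c_0},\,\sigma\mathbf 1_{[0,t]}\big)+\int_0^t(A-\gamma\Pi_u)h_u\,du,\qquad \Pi_u=\int_0^u\langle\,\cdot\,,h_v\rangle h_v\,dv .
\end{align}
The nonlinearity is Lipschitz on bounded sets of paths. So there is a unique continuous solution on a maximal interval $[0,T_*)$, and the \emph{activity} $C(t,t)$ is unbounded if $T_*<\infty$. Appendix \ref{app:N} proves that this solution describes the large network.

\begin{proposition}\label{prop:N}
For $T<T_*$, the solution of \eqref{eq:model} exists on $[0,T]$ with probability tending to one, and $\frac1N\h(t)\cdot\h(s)\to C(t,s)$ uniformly on $[0,T]^2$ in probability.
\end{proposition}

We will use the following a priori bound twice.

\begin{lemma}\label{lem:apriori}
Suppose that $C\preceq cI$ on $L^2[0,T]$ for all $T<T_*$, with $c$ independent of $T$. Then $T_*=\infty$, and $C$ is bounded and uniformly continuous.
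\end{lemma}
\begin{proof}
The norm of $\Pi_t$ equals that of $C$ on $L^2[0,t]$. Hence \eqref{eq:hilbert} is a linear equation with bounded coefficients, and $T_*=\infty$. Gronwall's inequality gives $\|h_s-h_t\|\le c_1(\sqrt\epsilon+\epsilon\|h_t\|)$ for $0\le s-t\le\epsilon\le1$. Also $\|\int_t^{t+\epsilon}h_s\,ds\|^2\le c\epsilon$. Together these give $\|h_t\|\le\sqrt{c/\epsilon}+c_1(\sqrt\epsilon+\epsilon\|h_t\|)$. Taking $c_1\epsilon\le\frac12$ bounds $\|h_t\|$, and uniform continuity follows.
\end{proof}

\section{Exact Solution in Frequency Space}

Let $Q=\delta+q$ and $Y$ be defined by the \emph{linear} equations
\begin{align}\label{eq:linear}
q=\gamma\,\delta*Y,\qquad Y=c_0C_0+\sigma^2C_0*Q .
\end{align}
Since $|C_0(t,s)|\le e^{r(t+s)}$, they define a contraction for $q$ in the norm $\sup e^{-b(t+s)}|q(t,s)|$ when $b$ is large. The solution is continuous and symmetric, and $q(t,0)=0$. For large $\re z$ and $\re w$, taking Laplace transforms gives
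\begin{align}\label{eq:Qhat}
\hat Q(z,w)=\frac{1+\gamma c_0\,\mC(z,w)}{z+w-\kappa\,\mC(z,w)},\qquad \hat Y=\mC\,(c_0+\sigma^2\hat Q).
\end{align}
We write $Q_T$ for the operator $Q$ on $L^2[0,T]$.

\begin{theorem}[Exact solution]\label{thm:exact}
Let $\gamma\in\mathbb R$ and $\sigma,c_0\ge0$. Then $T_*=\sup\{T:Q_T\text{ is positive definite}\}$, and $T_*=\infty$ when $\gamma\ge0$. On $[0,T_*)$ there is a continuous lower triangular kernel $L$ such that $\mL=I+L$ satisfies $\mL Q\mL^\top=I$, and
\begin{align}\label{eq:solution}
C=\mL Y\mL^\top,\qquad R_z=\mL J_z\mL^{-1},\qquad \gamma\,C(t,t)=\frac{d^2}{dt^2}\log\det Q_t .
\end{align}
Here $J_z(t,s)=e^{z(t-s)}\mathbf 1_{s\le t}$, and $\det$ is the Fredholm determinant.
\end{theorem}

\begin{proof}
Let $T_Q$ be the supremum in the statement, and fix $T<T_Q$.

\emph{Factorization.} For $t\le T$, let $L(t,\cdot)$ solve the Fredholm equation
\begin{align}\label{eq:GL}
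L(t,s)+q(t,s)+\int_0^tL(t,u)q(u,s)\,du=0,\qquad 0\le s\le t .
\end{align}
Then $L$ is continuous and $L(t,0)=0$. Fredholm's formula for the resolvent kernel gives $L(t,t)=-\frac{d}{dt}\log\det Q_t$. Equation \eqref{eq:GL} says that $\mL Q-I$ is upper triangular. So is $\mL Q\mL^\top-I$, which is also symmetric and therefore vanishes. We now \emph{define} $C=\mL Y\mL^\top$ and check that it solves the DMFT.

\emph{Differentiating along the diagonal.} Extend $q$, $Y$ and $L$ by zero to negative arguments, and put $\ell_t(a)=L(t,t-a)$. Equation \eqref{eq:GL} becomes
\[
\ell_t(a)+q(t,t-a)+\int_0^T\ell_t(b)\,q(t-b,t-a)\,db=0\quad\text{in }L^2[0,T].
\]
We have $q(t-b,t-a)=\gamma\int_0^tY(u-b,u-a)\,du$. So the source term and the invertible operator in this equation are $C^1$ in $t$, and hence so is $\ell_t$. Differentiating gives
\[
\big((\dd L)Q\big)(t,s)=-\gamma(\mL Y)(t,s),\qquad s\le t .
\]
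Multiplication by $\mL^\top$ on the right preserves identities on the triangle $s\le t$. Since $Q\mL^\top=\mL^{-1}$, we get $(\dd L)\mL^{-1}=-\gamma C_<$, or
\begin{align}\label{eq:dL}
\dd L=-\gamma\,C_<\,\mL .
\end{align}
We integrate this along diagonals from $s=0$ and use continuity to reach $s=t$. The result is $L(t,t)=-\gamma\int_0^tC(u,u)\,du$, which proves the determinant formula.

\emph{Closing the equations.} For $f\in C^1$, differentiate $(\mL f)(t)=f(t)+\int\ell_t(a)f(t-a)\,da$ and use \eqref{eq:dL}. This gives
\[
(\partial_t+\gamma C_<)\,\mL f=\mL f',\qquad(\mL f)(0)=f(0).
\]
Thus $\mL$ turns the frozen dynamics into \eqref{eq:resp} with $X=C$. It follows that $R_z(\cdot,0)=\mL e^{z\,\cdot}$ and $R_z=\mL J_z\mL^{-1}$. Using $\mL^{-1}\mL^{-\top}=Q$, we find
\[
c_0R_z(t,0)R_w(s,0)+\sigma^2R_zR_w^\top=\mL\big[c_0e^{zt+ws}+\sigma^2J_zQJ_w^\top\big]\mL^\top .
\]
Expand both sides in powers of $z$ and $w$, and replace $z^jw^k$ by $\langle A^je,A^ke\rangle$. The left side becomes $\mF[C]$ and the bracket becomes $Y$. Hence $\mF[C]=C$, and $T_*\ge T_Q$.

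If $T_Q<\infty$, then $\det Q_t\to0$ as $t\uparrow T_Q$. The determinant formula shows that $C(t,t)$ is unbounded, so $T_*=T_Q$. If $\gamma\ge0$, every term of the Neumann series for \eqref{eq:linear} is positive semidefinite, because $*$ preserves this property. Then $Q\succeq I$ and $T_Q=\infty$.
\end{proof}

\section{Anti-Hebbian Dynamics at Late Times}

In this section $\gamma>0$ and $\sigma>0$.

\paragraph{Warmup: The Stationary Ansatz} A formal calculation, which the proofs do not use, shows what to look for. Suppose that $C$ depends only on the time lag, and let $z(\nu)=i\nu+\gamma\int_0^\infty e^{-i\nu\tau}C(\tau)\,d\tau$. The response at frequency $\nu$ is $(z(\nu)-A)^{-1}$, so the DMFT reads $2\re z(\nu)=\kappa\|\xi(z(\nu))\|^2$. The frequency axis is therefore mapped to a curve on which the denominator of $\hat Q(z,\bar z)$ vanishes. This does not tell us whether a stationary state is ever reached.

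\subsection{The Domain and the Main Result}

Define
\begin{align}
p(z)=2\re z-\kappa\|\xi(z)\|^2,\qquad z\notin\Lambda,
\end{align}
and let $\Omega$ be the component of $\{p>0\}$ that contains all points with large real part. It lies in the right half-plane and is symmetric about the real axis. We call $\kappa$ \emph{regular} if
\[
\overline\Omega\cap\Lambda=\emptyset\qquad\text{and}\qquad\nabla p\ne0\ \text{ on }\partial\Omega .
\]
If $\|\xi(z)\|\to\infty$ as $z\to\Lambda$, the first condition always holds. In that case Sard's theorem, applied to $2\re z/\|\xi\|^2$, shows that almost every $\kappa$ is regular.

In the coordinate $\zeta=1/(z+1)$, the function $|\zeta|^2p=\zeta+\bar\zeta+O(|\zeta|^2)$ is real analytic near $\zeta=0$. So for regular $\kappa$, the boundary of $\Omega$ in the Riemann sphere consists of finitely many disjoint analytic Jordan curves. One of them, $\Gamma_0$, passes through $\infty$. The others, $\Gamma_1,\dots,\Gamma_n$, surround the \emph{holes} of $\Omega$.

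\paragraph{Conformal Data} Let $u$ be the bounded harmonic function on $\Omega$ with boundary values $\re z=\frac\kappa2\|\xi\|^2$. These are real analytic on the whole boundary and vanish at $\infty$. Then $U=\re z-u$ is positive in $\Omega$ and vanishes at its finite boundary points. Let $\omega=(\omega_1,\dots,\omega_n)$ be the harmonic measures of $\Gamma_1,\dots,\Gamma_n$. We set
\begin{gather}
\cp=\lim_{x\to+\infty}x\,u(x),\qquad\theta_j=\frac1{2\pi}\int_{\Gamma_j}|\nabla U|\,|dz|>0,\qquad B_{jk}=\frac12\int_\Omega\nabla\omega_j\cdot\nabla\omega_k,\\
\Theta(\chi)=\sum_{k\in\mathbb Z^n}e^{-\pi k^\top Bk+2\pi ik\cdot\chi}=(\det B)^{-1/2}\sum_{k\in\mathbb Z^n}e^{-\pi(\chi+k)^\top B^{-1}(\chi+k)} .\label{eq:theta}
\end{gather}
The number $\cp$ is the half-plane capacity of $\{\re z>0\}\setminus\Omega$. The second form of $\Theta$ comes from Poisson summation and shows that $\Theta>0$ on $\mathbb R^n$. For $n=0$ we put $\Theta=1$.

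Let $g$ be the analytic function with $\re g=U$ and $g(z)=z-\cp/z+O(z^{-2})$ at infinity. It increases by $2\pi i\theta_j$ on a counterclockwise loop around the $j$th hole. If $n=0$, it is the Riemann map of $\Omega$ onto the right half-plane.

\begin{theorem}[Late times]\label{thm:late}
Let $\gamma,\sigma>0$ and $c_0\ge0$, and assume that $\kappa$ is regular. The following limits, as $t\to\infty$, hold locally uniformly in $\tau\ge0$.
\begin{enumerate}
\item[(a)] If $\Omega$ is simply connected, then $C(t+\tau,t)\to C_\infty(\tau)$, where
\begin{align}\label{eq:riemann}
\gamma\int_0^\infty e^{-w\tau}C_\infty(\tau)\,d\tau=g^{-1}(w)-w\quad(\re w>0),\qquad\gamma\,C_\infty(0)=\cp .
\end{align}
\item[(b)] If $\Omega$ has $n\ge1$ holes, then $C(t,t)$ has no limit. There is a phase $\chi_0\in(\mathbb R/\mathbb Z)^n$ such that
\begin{align}\label{eq:its}
\gamma\,C(t,t)=\cp+\frac{d^2}{dt^2}\log\Theta(\chi_0+t\theta)+o(1).
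\end{align}
Moreover, $C(t+\tau,t)-\Phi(\chi_0+t\theta,\tau)\to0$ for a continuous function $\Phi$ on $\mathbb T\times[0,\infty)$, where $\mathbb T$ is the closure of the line $\chi_0+\mathbb R\theta$ in the torus.
\end{enumerate}
\end{theorem}

The quantities $g$, $\cp$, $\theta$ and $B$ depend only on $\Omega$. The initial variance $c_0$ enters \eqref{eq:its} only through $\chi_0$, which we identify in Section \ref{sec:subspaces}. The proof views $\hat Q$ as a reproducing kernel on $\Omega$. The dynamics after time $T$ correspond to the functions that decay like $e^{-Tz}$, and on these functions the norm is asymptotically a boundary integral.

\subsection{The Exact Solution Defines a Hardy Space}

Let $\tilde\Omega$ be the bounded image of $\Omega$ under $\zeta=1/(z+1)$. The Hardy space $E^2$ of $\Omega$ consists of the functions $F=\zeta\tilde F(\zeta)$ with $\tilde F$ analytic on $\tilde\Omega$ and $|\tilde F|^2$ bounded by a harmonic function there. Such $\tilde F$ have $L^2$ boundary values and obey Cauchy's formula \cite{duren}, and $|F|^2|dz|=|\tilde F|^2|d\zeta|$. We use the norm
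\begin{align}
\|F\|_\rho^2=\frac1{2\pi}\int_{\partial\Omega}|F|^2\rho\,|dz|,\qquad\rho=\frac{|\partial_zp|}{1+\gamma c_0\|\xi\|^2}.
\end{align}
The weight $\rho$ is continuous and positive on $\partial\Omega$, including at $\infty$.

\begin{lemma}\label{lem:hardy}
Formula \eqref{eq:Qhat} extends $\K(z,w)=\hat Q(z,\bar w)$ to a positive semidefinite kernel on $\Omega$. Its reproducing kernel Hilbert space $\mH$ equals $E^2$ as a set, and $\|F\|_{\mH}^2=\langle\mathcal K^{-1}F,F\rangle_\rho$. Here $\mathcal K$ is positive and invertible, and $\mathcal K-I$ is compact.
\end{lemma}

\begin{proof}
\emph{Positivity.} For $z,w\in\Omega$, Cauchy--Schwarz gives $\kappa|\mC(z,\bar w)|<2\sqrt{\re z\re w}\le|z+\bar w|$. Hence
\begin{align}\label{eq:series}
\K(z,w)=\frac{1+\gamma c_0\mC(z,\bar w)}{z+\bar w}\sum_{k\ge0}\Big(\frac{\kappa\,\mC(z,\bar w)}{z+\bar w}\Big)^k .
\end{align}
This is positive semidefinite by the Schur product theorem, and $\K(z,z)>0$.

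\emph{Comparison with the Cauchy kernel.} Put $\eta=1/(w+1)$. On $\tilde\Omega$ the kernel is $\tilde\K=\K/(\zeta\bar\eta)=\mathsf N/P$, where
\[
\mathsf N(\zeta,\eta)=1+\gamma c_0\mC(z,\bar w),\qquad P(\zeta,\eta)=\zeta+\bar\eta-2\zeta\bar\eta-\kappa\zeta\bar\eta\,\mC(z,\bar w).
\]
Both functions are analytic in $(\zeta,\bar\eta)$ for $\zeta$ and $\eta$ near the closure of $\tilde\Omega$. The key identity is
\begin{align}
2\re\big[z+\bar w-\kappa\,\mC(z,\bar w)\big]=p(z)+p(w)+\kappa\|\xi(z)-\xi(w)\|^2 .
\end{align}
The map $\xi$ is injective, because $\xi(z)-\xi(w)=(w-z)(z-A)^{-1}\xi(w)$. Also $P(0,\eta)=\bar\eta$ and $P(\zeta,0)=\zeta$. Therefore, on the closure, $P$ vanishes only when $\zeta=\eta\in\partial\tilde\Omega$.

For $\eta\in\partial\tilde\Omega$ write $P(\zeta,\eta)=(\zeta-\eta)H(\zeta,\eta)$. Then $H(\eta,\eta)=\partial_\zeta(|\zeta|^2p)$ has modulus $|\partial_zp|\neq0$, so $H$ has no zeros for $\zeta$ in the closure. The inward normal at $\eta$ points along $\overline{H(\eta,\eta)}$, which gives $|H(\eta,\eta)|\,|d\eta|=iH(\eta,\eta)\,d\eta$. Consequently
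\[
\tilde\K(\zeta,\eta)\,\rho\,\frac{|d\eta|}{2\pi}=\frac{\mathsf N(\zeta,\eta)H(\eta,\eta)}{\mathsf N(\eta,\eta)H(\zeta,\eta)}\,\frac{d\eta}{2\pi i(\eta-\zeta)} .
\]
The first fraction on the right equals one at $\zeta=\eta$. So this is the Cauchy kernel plus a bounded kernel that is analytic in $\zeta$. Integration against it therefore defines an operator $\mathcal K$ on $E^2$ with $\mathcal K-I$ compact.

Let $\mathsf S(z,w)=\mathsf S_w(z)$ be the reproducing kernel of $(E^2,\|\cdot\|_\rho)$. Since $\K(\cdot,z)\in E^2$, the reproducing property gives $\langle\mathcal K\mathsf S_w,\mathsf S_z\rangle_\rho=\K(z,w)$. Hence $\mathcal K\succeq0$, and $\mH$ is the range of $\mathcal K^{1/2}$ with the range norm. This is a closed subspace of $E^2$ of finite codimension.

\emph{Invertibility.} The kernel $(1-\zeta\bar\eta)/(z+\bar w)$ is positive semidefinite, because $|\zeta|\le1$ on the right half-plane. By \eqref{eq:series}, so is $(1-\zeta\bar\eta)\K$. This means that multiplication by $\zeta$ preserves $\mH$. Suppose that $\mH\ne E^2$. The orthogonal complement of $\mH$ is finite dimensional and invariant under the adjoint of this multiplication, so it contains an eigenvector $G$. Thus $G\perp(\zeta-\lambda)E^2$ for some $\lambda\in\mathbb C$.

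If $\lambda\notin\tilde\Omega$, then $(\zeta-\lambda)E^2$ is dense, which is impossible. For a boundary point $\lambda$, density follows because $(\zeta-\lambda)/(\zeta-\lambda')\to1$ boundedly as $\lambda'\to\lambda$ along the exterior normal. If $\lambda\in\tilde\Omega$, then $G$ is a multiple of the reproducing kernel at $\lambda$. All functions in $\mH$ then vanish at that point, contrary to $\K(z,z)>0$. So $\mH=E^2$ and $\mathcal K$ is invertible.
\end{proof}

\paragraph{The Correlation Function is Bounded} Lemma \ref{lem:hardy} gives $c^{-1}\mathsf S\preceq\K\preceq c\,\mathsf S$. A bounded analytic vector-valued function $a$ is a multiplier of $E^2$, so $\langle a(z),a(w)\rangle\mathsf S\preceq\|a\|_\infty^2\mathsf S$. We apply this to $a=\xi$ and to $a=(z+1)\xi$, and use $\zeta\bar\eta\preceq c\,\mathsf S$. This gives $\mC\K\preceq c\K$ and $\mC\preceq c\K$, and hence $\hat Y\preceq c\hat Q$ as kernels in $(z,\bar w)$.

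For large $b$, the quadratic forms $Y$ and $Q$ are bounded on $L^2(e^{2bt}dt)$. The exponentials $e^{-zt}$ with $\re z>b$ span a dense subspace of this space. Therefore $Y\preceq cQ$ on every $L^2[0,T]$, and $C=\mL Y\mL^\top\preceq cI$. By Lemma \ref{lem:apriori}, $C$ is bounded and its translates $C^T$ are precompact for locally uniform convergence.

\subsection{Late Times as Subspaces}\label{sec:subspaces}

The next lemma encodes a bounded kernel in functions that behave simply under time translation. They play the role of Jost solutions in scattering theory. The proof is in Appendix \ref{app:jost}.

\begin{lemma}\label{lem:jost}
For each $\beta>0$ there are constants $c$ and $x_0>b>0$ with the following property. Let $X$ be a continuous symmetric real kernel on $[0,\infty)^2$ with $|\gamma X|\le\beta$. There is a unique continuous lower triangular kernel $v$ with $\dd v=\gamma(I+v)X_<$ and $v(t,0)=0$, and it satisfies $|v(t,s)|\le cse^{bt}$. Put
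\[
\psi_s(z)=e^{-zs}+\int_s^\infty v(t,s)e^{-zt}\,dt .
\]
Then, for real $x\ge x_0$:
\begin{enumerate}
\item[(i)] $|e^{xs}\psi_s(x)-1|\le cse^{bs}/(x-b)$, and $\psi_s(x)$ is continuous under locally uniform convergence of $X$.
\item[(ii)] $\psi_{T+s}=\psi_T\,\psi^T_s$, where $\psi^T$ is built from $X^T$. Also $\psi_s(x)>0$.
\item[(iii)] The numbers $\psi_s(x)$, for $s\ge0$ and $x\ge x_0$, determine $X$.
\item[(iv)] $e^{xs}\psi_s(x)=1+\frac\gamma x\int_0^sX(y,y)\,dy+o(1/x)$ as $x\to\infty$.
\item[(v)] $\partial_s\psi_s(x)|_{s=0}=-x+\gamma\int_0^\infty X(y,0)\psi_y(x)\,dy$.
\end{enumerate}
\end{lemma}

We apply this to $X=C$, increasing $x_0$ so that \eqref{eq:Qhat} holds for real parts at least $x_0$ and $\{\re z\ge x_0\}\subset\Omega$. By \eqref{eq:dL}, the kernel of $(I+v)\mL-I$ is annihilated by $\dd$ and vanishes at $s=0$. Hence $I+v=\mL^{-1}$ and $Q=(I+v)(I+v)^\top$. Taking Laplace transforms gives
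\[
\K(z,w)=\int_0^\infty\psi_t(z)\overline{\psi_t(w)}\,dt,\qquad\re z,\ \re w\ge x_0 .
\]
The map $f\mapsto\int f(t)\psi_t\,dt$ sends $f$ to the Laplace transform of $(I+v)f$. It is injective, so after analytic continuation it is unitary from $L^2(0,\infty)$ onto $\mH$. Let $\mH_T$ be the image of $L^2(T,\infty)$. These subspaces decrease to $\{0\}$, and
\begin{align}\label{eq:KT}
\int_T^\infty\psi_t(x)^2\,dt=\sup\big\{|F(x)|^2:F\in\mH_T,\ \|F\|_{\mH}\le1\big\}.
\end{align}

\paragraph{Identifying the Subspaces} We use the following form of the Paley--Wiener theorem \cite[Chapters 5 and 6]{rr}. Let $F\in H^2$ of the right half-plane be the Laplace transform of $f$. Then three conditions are equivalent: $f=0$ on $[0,T]$; $e^{Tz}F\in H^2$; and $\limsup_{x\to\infty}x^{-1}\log|F(x)|\le-T$. The functions $f$ and $(I+v)f$ vanish on the same initial intervals. So $\mH_T$ consists of those $F\in E^2$ that satisfy this growth bound.

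We claim that $\mH_T=e^{-Tz}E^2$. The inclusion $e^{-Tz}E^2\subset\mH_T$ is immediate. Conversely, let $F\in\mH_T$. Membership of $e^{Tz}F$ in $E^2$ is a local condition on the boundary, and only the point $\infty$ needs checking. For large $\ell$, the function $\phi=g-\ell^2/g=z+O(1/z)$ maps a neighborhood of $\infty$ in $\Omega$ conformally onto the right half-plane, and it is real on the real axis. In the coordinate $\phi$, the function $(z+1)F/(\phi+1)$ lies in $H^2$ and satisfies the growth bound. So it remains in $H^2$ after multiplication by $e^{T\phi}$. This proves the claim.

\paragraph{Multivalued Hardy Spaces} For $\chi\in(\mathbb R/\mathbb Z)^n$, let $E^2_\chi$ be the Hardy space of multivalued functions that gain the factor $e^{2\pi i\chi_j}$ on a counterclockwise loop around the $j$th hole. We give it the squared norm $\frac1{2\pi}\int_{\partial\Omega}|G|^2|dz|$, and let $S_\chi(z)$ be the supremum of $|G(z)|^2$ over its unit ball. Fay's formula for the Szeg\H{o} kernel with a character \cite[Chapter VI]{fay} states, on the diagonal, that
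\begin{align}\label{eq:fay}
S_\chi(z)=S_0(z)\,\frac{\Theta(\chi+\omega(z))\,\Theta(0)}{\Theta(\chi)\,\Theta(\omega(z))} .
\end{align}
We have written it in the homology basis of the double of $\Omega$ whose $b$-cycles are the curves $\Gamma_j$. In this basis the normalized differentials are $\partial_z\omega_j\,dz$, the period matrix is $iB$, and the Abel map from the mirror image of $z$ to $z$ is $\omega(z)$.

Let $D$ be the multivalued analytic function for which $\log|D|$ is the harmonic extension of $\frac12\log\rho$. \emph{We define $\chi_0$ to be the character of $D$.} Recall that $\re(g-z)$ is bounded and that $\re g=0$ on the boundary. So $F\mapsto De^{Tg}F$ is unitary from $(\mH_T,\|\cdot\|_\rho)$ onto $E^2_{\chi_0+T\theta}$.

The operator $\mathcal K^{-1}-I$ is compact, and the orthogonal projections onto $\mH_T$ tend strongly to zero. Hence $\|F\|_{\mH}=(1+o(1))\|F\|_\rho$ uniformly on $\mH_T$, and \eqref{eq:KT} gives
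\begin{align}\label{eq:widom}
\int_T^\infty\psi_t(x)^2\,dt=(1+o(1))\,e^{-2TU(x)}\,|D(x)|^{-2}\,S_{\chi_0+T\theta}(x),\qquad T\to\infty .
\end{align}

\subsection{Proof of Theorem \ref{thm:late}}

\paragraph{Limit Points} Suppose that $T_k\to\infty$, $\chi_0+T_k\theta\to\chi$ and $C^{T_k}\to C^\star$. Let $\psi^\star$ be built from $C^\star$. Divide \eqref{eq:widom} at time $T_k+t$ by \eqref{eq:widom} at time $T_k$. By Lemma \ref{lem:jost}(i)--(ii), dominated convergence and \eqref{eq:fay}, for $x\ge x_0$ and $t\ge0$,
\begin{align}\label{eq:limit}
\frac{\int_t^\infty\psi_s^\star(x)^2\,ds}{\int_0^\infty\psi_s^\star(x)^2\,ds}=e^{-2tU(x)}\,\frac{\Theta(\chi+t\theta+\omega(x))\,\Theta(\chi)}{\Theta(\chi+t\theta)\,\Theta(\chi+\omega(x))} .
\end{align}
Since $\psi_0^\star=1$ and $\psi^\star>0$, differentiating in $t$ shows that $\chi$ determines $\psi^\star$. By Lemma \ref{lem:jost}(iii), it also determines $C^\star$, which we now call $C_\chi$.

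The limit points of the pair $(\chi_0+T\theta,C^T)$ form a compact set, and we have shown that this set projects bijectively onto $\mathbb T$. It is therefore the graph of a continuous map $\chi\mapsto C_\chi$. It follows that $C^T-C_{\chi_0+T\theta}\to0$ locally uniformly. We take $\Phi(\chi,\tau)=C_\chi(\tau,0)$.

\paragraph{The Activity} We expand \eqref{eq:limit} as $x\to\infty$. By Lemma \ref{lem:jost}(i)--(ii),
\[
\int_t^\infty\psi^\star_s(x)^2\,ds=\frac{\psi_t^\star(x)^2}{2x}\big(1+O(x^{-2})\big).
\]
So by (iv), the logarithm of the left side of \eqref{eq:limit} is $-2tx+\frac{2\gamma}{x}\int_0^tC_\chi(s,s)\,ds+o(1/x)$.

For the right side, $\omega_j$ vanishes on $\Gamma_0$, so $\omega_j=k_j\re(1/z)+O(|z|^{-2})$ for some $k_j$. Apply Green's identity to $U$ and $\omega_j$ on $\Omega\cap\{|z|<\ell\}$. The curve $\Gamma_j$ contributes $2\pi\theta_j$, and the contribution of the large arc tends to $-\pi k_j$. Hence $k_j=2\theta_j$. Using $U(x)=x-\cp/x+O(x^{-2})$ and comparing the coefficients of $2/x$, we get
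\[
\gamma\int_0^tC_\chi(s,s)\,ds=\cp\,t+\theta\cdot\nabla\log\Theta(\chi+t\theta)-\theta\cdot\nabla\log\Theta(\chi).
\]
Differentiating at $t=0$ proves \eqref{eq:its}. For $n=0$ it gives $\gamma C(t,t)\to\cp$.

\paragraph{No Holes} If $n=0$, there is a single limit point. It is translation invariant, so it has the form $C_\infty(t-s)$. Equation \eqref{eq:limit} gives $\psi_t^\star(x)=e^{-tg(x)}$, and Lemma \ref{lem:jost}(v) becomes
\[
g(x)=x-\gamma\int_0^\infty C_\infty(\tau)e^{-\tau g(x)}\,d\tau .
\]
Setting $w=g(x)$ and continuing analytically proves \eqref{eq:riemann}.

\paragraph{Holes Prevent Convergence} Let $n\ge1$, and suppose that $C(t,t)$ converges. The second derivative of $\log\Theta(\chi_0+t\theta)$ is then quasi-periodic and convergent, so it is constant. Since $\log\Theta$ is bounded, $\Theta(\chi_0+t\theta)$ is itself constant.

Now complete the square in $t$ in each term of the second sum in \eqref{eq:theta}. This writes $\Theta(\chi_0+t\theta)$ as the convolution of the Gaussian $\exp(-\pi t^2\,\theta^\top B^{-1}\theta)$ with a nonzero, positive, purely atomic measure. The measure is tempered, because the convolution is bounded. Gaussian convolution is injective on tempered distributions, so the measure must be a multiple of Lebesgue measure. This is a contradiction. \qed

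\section{Hebbian Dynamics and the Runaway Threshold}

For $\gamma<0$, Theorem \ref{thm:exact} says that the solution blows up when $Q_T$ loses positivity. We now find exactly when this happens, provided that $C_0(t,s)\ge0$ for all $t$ and $s$. This holds for all symmetric couplings and for shifted Ginibre couplings. Define
\begin{align}
\varphi(a)=\int_0^\infty\!\!\int_0^\infty e^{a(t+s)}C_0(t,s)\,dt\,ds\in(0,\infty],\qquad\kappa_H=\max_{a\ge0}\frac{2a}{\varphi(a)} .
\end{align}
The maximum exists because $\varphi$ is lower semicontinuous and grows at least exponentially.

\begin{theorem}[Runaway threshold]\label{thm:hebb}
Let $\gamma<0$, $\sigma>0$ and $c_0=0$, and assume that $C_0\ge0$ pointwise.
\begin{enumerate}
\item[(a)] If $|\kappa|\le\kappa_H$, then $T_*=\infty$, and $C(t+\tau,t)$ increases with $t$ to a bounded continuous limit $C_\infty(\tau)$. The number $|\gamma|\int_0^\infty C_\infty$ is the smallest root of $2a=|\kappa|\varphi(a)$.
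\item[(b)] If $|\kappa|>\kappa_H$, then $T_*<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Monotonicity.} For $X\ge0$, iterating \eqref{eq:resp} gives
\[
R_z(t,s)=\sum_{k\ge0}\ \int_{s<s_1<t_1<\dots<s_k<t_k<t}e^{z\left(t-s-\sum_i(t_i-s_i)\right)}\prod_{i=1}^k|\gamma|X(t_i,s_i)\,ds_i\,dt_i=\int e^{zy}\mu_{t,s}(dy),
\]
where the positive measure $\mu_{t,s}$ increases with $X$. Then
\[
\mF[X](t,t')=\sigma^2\int_0^{t\wedge t'}ds\iint C_0(y,y')\,\mu_{t,s}(dy)\,\mu_{t',s}(dy').
\]
So $\mF$ is monotone on kernels with values in $[0,\infty]$, and it commutes with increasing limits.

On bounded sets of kernels, Gronwall's inequality gives
\[
\sup_{[0,t]^2}|\mF[X]-\mF[X']|\le c\int_0^t\sup_{[0,u]^2}|X-X'|\,du .
\]
For $T<T_*$, the iteration from $0$ clipped at $\sup_{[0,T]^2}|C|$ therefore converges to $C$ on $[0,T]^2$, and so $C\ge0$. The unclipped iterates $\mF^k[0]$ then lie below $C$ and converge to it. Hence $C\le X$ whenever $X\ge0$ and $X\ge\mF[X]$. Dropping the part $s<T$ of the integral shows that $C^T\ge\mF[C^T]$. Thus $C(t+\tau,t)$ increases with $t$.

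\emph{Stationary kernels.} For kernels $X(t-s)$, define $\mF_\infty$ like $\mF$ but with $s$ ranging from $-\infty$. If $T_*=\infty$, monotone convergence shows that the limit $C_\infty$, which may be infinite, is a fixed point of $\mF_\infty$. Put $a_w(X)=|\gamma|\int_0^\infty e^{-w\tau}X(\tau)\,d\tau$. When this is finite, summing the series gives
\begin{align}\label{eq:mass}
\int_0^\infty e^{-wt}\mu_{t,0}(dy)\,dt=e^{(a_w-w)y}\,dy,\qquad\text{and hence}\qquad2a_0(\mF_\infty[X])=|\kappa|\,\varphi(a_0(X)).
\end{align}

\emph{Proof of (a).} There is an $a$ with $|\kappa|\varphi(a)\le2a$. By \eqref{eq:mass}, the iterates $\mF_\infty^k[0]$ increase to the smallest fixed point $X_\infty$, and $a_0(X_\infty)\le a$ is the smallest root. Since $X_\infty\ge\mF[X_\infty]$, we have $0\le C\le X_\infty$. Young's inequality gives $C\preceq(2a/|\gamma|)I$. By Lemma \ref{lem:apriori}, $T_*=\infty$ and $C$ is bounded and uniformly continuous. Finally, $C_\infty\le X_\infty$ is a fixed point, so it equals $X_\infty$.

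\emph{Proof of (b).} Suppose that $T_*=\infty$. The equation $2a=|\kappa|\varphi(a)$ has no finite root, so $a_0(C_\infty)=\infty$. We first show that the increasing function $m(t)=C(t,t)$ is unbounded. If it were bounded, then $a_w=a_w(C_\infty)$ would be finite for $w>0$ and would tend to infinity as $w\downarrow0$. With the response $R$ built from $C_\infty$, equation \eqref{eq:mass} and Cauchy--Schwarz would give
\[
\varphi(a_w-w)\le\Big(\int_0^\infty e^{-wt}\|R_A(t,0)e\|\,dt\Big)^2\le\frac{C_\infty(0)}{2w\sigma^2}<\infty .
\]
So $\varphi$ would be finite everywhere. For fixed large $x$, the function $\mC(\cdot,x)$ would then extend from $|z|>r$ to an entire function. It is nonzero and vanishes at infinity, which contradicts Liouville's theorem. Hence $m(t)\to\infty$.

Let $G=|\gamma|\Pi_t$ and $\lambda=\langle h_t,Gh_t\rangle/m\ge0$. In \eqref{eq:hilbert}, the noise increment on $[t,t+\epsilon]$ has squared norm $\sigma^2\epsilon$ and is orthogonal to $h_s$ for all $s\le t$. Therefore
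\[
m'=\sigma^2+2\langle h,(A+G)h\rangle,\qquad(\lambda m)'=|\gamma|m^2+2\langle Gh,(A+G)h\rangle .
\]
The first identity gives $m'/m\ge2\lambda-2r$. Together the two give
\[
\lambda'=|\gamma|m+\frac2m\Big(\|(G-\lambda)h\|^2+\langle(G-\lambda)h,Ah\rangle\Big)-\frac{\sigma^2\lambda}m\ \ge\ |\gamma|m-\frac{r^2}2-\sigma^2\Big(\frac{m'}{2m^2}+\frac rm\Big).
\]
Let $Z(t)=\int_{t_0}^tm$, with $t_0$ large. Integrating the last inequality gives $\lambda\ge\frac{|\gamma|}2Z-c$. So eventually $Z''=m'\ge\frac{|\gamma|}2ZZ'$, and then $Z'\ge\frac{|\gamma|}4Z^2-c$. Since $Z\to\infty$, this forces $Z$ to diverge in finite time, a contradiction.
\end{proof}

\section{Random Matrix Examples}\label{sec:examples}

In this section $\sigma>0$, and we write $z=x+iy$.

\subsection{GOE Couplings}

Here $\|\xi(z)\|^2=\frac1{2\pi}\int_{-2}^2\sqrt{4-\lambda^2}\,|z-\lambda|^{-2}d\lambda$. This diverges as $z\to[-2,2]$, and $y\,\partial_yp>0$ off the real axis when $\kappa>0$. On the real axis $p$ has a single zero, which is simple and lies in $(2,\infty)$. So every $\kappa>0$ is regular and $\Omega$ has no holes. With any positive noise, the anti-Hebbian model of \cite{bp} therefore converges to the stationary state \eqref{eq:riemann}.

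\subsection{Shifted Ginibre Couplings}

Let $\A_N=a\bm I+\bm G$, where $\bm G$ has independent $\mathcal N(0,1/N)$ entries. Define
\begin{align}
\kappa_c(a)=\frac4{27}\Big[(a^2+3)^{3/2}+a^3-9a\Big]\quad\text{for }a>1,\qquad\kappa_c(a)=0\quad\text{for }a\le1 .
\end{align}

\begin{corollary}
For $\gamma>0$, the solution converges to a stationary state if $\kappa>\kappa_c(a)$. It is asymptotically periodic, with non-constant activity, if $\kappa<\kappa_c(a)$. For $\gamma<0$ and $c_0=0$, it exists for all time if and only if $|\kappa|\le\kappa_c(-a)$.
\end{corollary}
\begin{proof}
Since $\tr\bm G^j(\bm G^\top)^k\to\delta_{jk}$, we have $C_0(t,s)=e^{a(t+s)}\sum_k(ts)^k/k!^2$ and $\|\xi(z)\|^2=(|z-a|^2-1)^{-1}$. Thus
\[
\Omega=\big\{x>0:\ 2x\big((x-a)^2+y^2-1\big)>\kappa\big\}.
\]
For $a>1$, the maximum of the cubic $2x((x-a)^2-1)$ on $(0,a-1)$ is $\kappa_c(a)$. If $\kappa>\kappa_c(a)$, the cubic equals $\kappa$ at one positive point and $n=0$. If $0<\kappa<\kappa_c(a)$, it does so at three positive points and $n=1$. In both cases these roots are simple, so $\kappa$ is regular and Theorem \ref{thm:late} applies.

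In the Hebbian case, $\varphi(x)=((a+x)^2-1)^{-1}$ for $x<-a-1$, and $\varphi(x)=\infty$ otherwise. Hence $\kappa_H=\kappa_c(-a)$, and Theorem \ref{thm:hebb} applies.
\end{proof}

\subsection{Asymmetric and Symmetrized Free Products}

Let $\bm P_1$ and $\bm P_2$ be independent uniformly random orthogonal projections of rank $\lfloor\alpha N\rfloor$, with $0<\alpha<1$. The matrices $\bm P_2\bm P_1$ and $\bm P_1\bm P_2\bm P_1$ have the same eigenvalues. In \cite[Section 7]{bp}, the frozen correlation function is found to grow like $\sqrt t$ for the first and to stay bounded for the second. With noise and plasticity, this difference becomes a difference of exponents.

\begin{corollary}
For both choices of $\M(0)$ and every $\gamma>0$, the solution converges to a stationary state. At fixed $\sigma>0$ and as $\gamma\downarrow0$, up to constant factors,
\begin{align}
C_\infty(0)\asymp\begin{cases}\gamma^{-3/7}&\M(0)=\bm P_2\bm P_1\quad\text{(asymmetric)},\\ \gamma^{-1/3}&\M(0)=\bm P_1\bm P_2\bm P_1\quad\text{(symmetrized)}.\end{cases}
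\end{align}
\end{corollary}
\begin{proof}
The common limiting eigenvalue law $\mu$ lies in $[0,1]$. It has an atom of mass $1-\alpha$ at $0$ and a density comparable to $\lambda^{-1/2}$ near $0$ \cite{wachter}. Relative to the range and kernel of $\bm P_1$, we have $\bm P_2\bm P_1=\left(\begin{smallmatrix}\bm S&0\\\bm X&0\end{smallmatrix}\right)$ with $\bm X^\top\bm X=\bm S-\bm S^2$. So in the asymmetric case $-A$ is multiplication by $\left(\begin{smallmatrix}\lambda&0\\\sqrt{\lambda(1-\lambda)}&0\end{smallmatrix}\right)$ on the cyclic subspace of $e=(1,0)$ in $L^2(\mu)^2$. Hence $\Lambda\subset[-1,0]$ and
\[
\|\xi(z)\|^2=\int\frac{d\mu(\lambda)}{|z+\lambda|^2}+\frac1{|z|^2}\int\frac{\lambda(1-\lambda)}{|z+\lambda|^2}\,d\mu(\lambda).
\]
In the symmetrized case the second term is absent. In both cases $p<0$ near the imaginary axis, and $\partial_xp>0$ for $x>0$. So $\kappa$ is regular, $n=0$, and $\gamma C_\infty(0)=\cp$.

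On the right half-plane, $\|\xi\|^2\asymp\max(|z|^{-s},|z|^{-2})$, with $s=\frac52$ in the asymmetric case and $s=2$ in the symmetrized case. Let $\ell=\kappa^{1/(s+1)}\le1$. Then $\Omega$ misses the disk $|z|\le c_1\ell$ for some $c_1>0$. The maximum principle gives $u\ge\re(c_1^2\ell^2/z)$, so $\cp\ge c_1^2\ell^2$. On $\partial\Omega$,
\[
u=\frac\kappa2\|\xi\|^2\le\frac{c\,\ell^3}{|z|^2}\le\re\frac{c_2\ell^2}{z+\ell},
\]
so the maximum principle also gives $\cp\le c_2\ell^2$. Thus $\cp\asymp\kappa^{4/7}$ in the first case and $\cp\asymp\kappa^{2/3}$ in the second.
\end{proof}

\section{Discussion}

The loss of time translation invariance does not prevent an exact solution of this DMFT. The nonlinearity is confined to one triangular factorization, and the kernel being factorized is explicit in terms of the frozen two-point function. For noisy anti-Hebbian networks at regular parameter values, the diagonal of that function determines whether the activity converges, its mean, and its frequencies. The eigenvalues alone do not determine even the scaling of the mean. The examples also show that the usual assumption of stationarity can fail on an open set of parameters.

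Our late-time theorems do not cover $\sigma=0$, irregular values of $\kappa$ such as the transition point $\kappa_c$, or Hebbian networks with $c_0>0$ or sign-changing $C_0$. They give no rate of convergence, and they say nothing about times that grow with $N$. The linearization uses the fact that the memory kernel is exactly the correlation function. It does not apply as it stands to decaying plasticity or to nonlinear neurons \cite{clark}, and it would be interesting to know how much of the topological picture survives there.

\begin{thebibliography}{99}
\bibitem{clark} D. G. Clark and L. F. Abbott. Theory of coupled neuronal-synaptic dynamics. \emph{Phys. Rev. X} 14, 021001, 2024.
\bibitem{magnasco} M. O. Magnasco, O. Piro and G. A. Cecchi. Dynamical and statistical criticality in a model of neural tissue. arXiv:0808.3996, 2008.
\bibitem{bp22} B. Bordelon and C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. arXiv:2205.09653, 2022.
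\bibitem{bp} B. Bordelon and C. Pehlevan. Disordered dynamics in high dimensions: connections to random matrices and machine learning. arXiv:2601.01010, 2026.
\bibitem{fournier} S. J. Fournier and P. Urbani. Statistical physics of learning in high-dimensional chaotic systems. arXiv:2306.01477, 2023.
\bibitem{lauditi} C. Lauditi, C. Pehlevan and B. Bordelon. Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870, 2026.
\bibitem{galtier} M. Galtier and G. Wainrib. Multiscale analysis of slow-fast neuronal learning models with noise. \emph{J. Math. Neurosci.} 2, 13, 2012.
\bibitem{kailath} T. Kailath. Some new algorithms for recursive estimation in constant linear systems. \emph{IEEE Trans. Inform. Theory} 19, 750--760, 1973.
\bibitem{gk} I. C. Gohberg and M. G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.
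\bibitem{dyson} F. J. Dyson. Fredholm determinants and inverse scattering problems. \emph{Comm. Math. Phys.} 47, 171--183, 1976.
\bibitem{ks95} T. Kailath and A. H. Sayed. Displacement structure: theory and applications. \emph{SIAM Review} 37, 297--386, 1995.
\bibitem{widom} H. Widom. Extremal polynomials associated with a system of curves in the complex plane. \emph{Adv. Math.} 3, 127--232, 1969.
\bibitem{kerzman} N. Kerzman and E. M. Stein. The Cauchy kernel, the Szeg\H{o} kernel, and the Riemann mapping function. \emph{Math. Ann.} 236, 85--93, 1978.
\bibitem{its} A. R. Its and V. B. Matveev. Schr\"odinger operators with finite-gap spectrum and $N$-soliton solutions of the Korteweg--de Vries equation. \emph{Theoret. Math. Phys.} 23, 343--355, 1975.
\bibitem{bertola} M. Bertola and A. Tovbis. Dirichlet energy and focusing NLS condensates of minimal intensity. arXiv:2412.19373, 2024.
\bibitem{duren} P. L. Duren. \emph{Theory of $H^p$ Spaces}, Chapter 10. Academic Press, 1970.
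\bibitem{rr} M. Rosenblum and J. Rovnyak. \emph{Topics in Hardy Classes and Univalent Functions}. Birkh\"auser, 1994.
\bibitem{fay} J. D. Fay. \emph{Theta Functions on Riemann Surfaces}. Lecture Notes in Mathematics 352, Springer, 1973.
\bibitem{wachter} K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.} 8, 937--957, 1980.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{The Large System Limit}\label{app:N}

We prove Proposition \ref{prop:N}, conditioning on the matrices $\A_N$. Write $C_N(t,s)=\frac1N\h(t)\cdot\h(s)$ and $\|\cdot\|_N=|\cdot|/\sqrt N$. Eliminating $\M(t)$ from \eqref{eq:model} gives
\[
d\h=\Big(\A_N\h(t)-\gamma\int_0^tC_N(t,s)\h(s)\,ds\Big)dt+\sigma\,d\bm W .
\]
Let $\tilde\h$ solve the same equation, with the same noise and initial value, but with $C_N$ replaced by the deterministic kernel $C$. Then
\[
\tilde\h(t)=R_{\A_N}(t,0)\h(0)+\sigma\int_0^tR_{\A_N}(t,u)\,d\bm W(u)
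\]
is Gaussian, with covariance matrices of bounded operator norm. Its correlation $\tilde C_N(t,s)$ therefore has variance $O(1/N)$.

The mean of $\tilde C_N$ is \eqref{eq:dmft} with finite-$N$ moments in place of $\langle A^je,A^ke\rangle$. These moments are bounded by $r^{j+k}$ and $R_z$ is entire, so the mean tends to $\mF[C]=C$. For every $k$, Gaussian moment bounds give
\[
\mathbb E|\tilde C_N(t,s)-\tilde C_N(t',s')|^k\le c_k(|t-t'|+|s-s'|)^{k/2}.
\]
By Kolmogorov's tightness criterion, $\epsilon_N=\sup_{[0,T]^2}|\tilde C_N-C|\to0$ in probability.

On the event $\epsilon_N\le1$, the norm $\|\tilde\h\|_N$ is bounded, and $\tilde\h$ solves the nonlinear equation up to a drift error of norm at most $c\,\epsilon_N$. The nonlinearity is Lipschitz on bounded sets of paths, with a constant independent of $N$. So Gronwall's inequality gives $\|\h-\tilde\h\|_N\le c\,\epsilon_N$ until the first time this difference reaches one. When $c\,\epsilon_N<1$ that time exceeds $T$, and the proposition follows. \qed

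\section{Proof of Lemma \ref{lem:jost}}\label{app:jost}

In integral form, the equation for $v$ is
\begin{align}\label{eq:v}
v(t,s)=\gamma\int_0^s\Big[X(t-u,s-u)+\int_{s-u}^{t-u}v(t-u,y)X(y,s-u)\,dy\Big]du .
\end{align}
Let $b=4\sqrt\beta$. In the norm $\sup e^{-b(t-s/2)}|v(t,s)|$, the right side has Lipschitz constant at most $4\beta/b^2=\frac14$. This holds both on $\{0\le s\le t\}$ and on each triangle $\{0\le s\le t\le T\}$. So there is a unique continuous solution, and $|v(t,s)|\le ce^{b(t-s/2)}$. Substituting this bound into \eqref{eq:v} gives $|v(t,s)|\le cse^{bt}$, and the estimate in (i) follows. Each iterate depends continuously on $X$, and the iteration converges at a uniform geometric rate. Dominated convergence then gives the continuity in (i).

For (ii), let $\mathcal T$ be the identity plus convolution with the function $\tau\mapsto v(T+\tau,T)$, and let $v'$ be the solution of \eqref{eq:v} for $X^T$. The kernels $v^T$ and $\mathcal T(I+v')-I$ both solve $\dd k=\gamma(I+k)X^T_<$, and they agree at $s=0$. By the same contraction estimate, they are equal. Taking the Laplace transform in $t$ gives $\psi_{T+s}=\psi_T\psi^T_s$. If $x_0$ is large, (i) shows that $\psi_s^T(x)>0$ for all $T$ and all $s\le1$. The product formula extends positivity to all $s$.

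For (iii), uniqueness of Laplace transforms recovers $v$ from $\psi$, and then $\gamma X_<=(I+v)^{-1}\dd v$.

For (iv) and (v), we write $e^{xs}\psi_s(x)=1+\int_0^\infty v(s+\tau,s)e^{-x\tau}\,d\tau$. As $x\to\infty$, the integral is $v(s,s)/x+o(1/x)$, and \eqref{eq:v} gives $v(s,s)=\gamma\int_0^sX(y,y)\,dy$. This is (iv). As $s\downarrow0$,
\[
\frac{v(s+\tau,s)}s\to\gamma X(\tau,0)+\gamma\int_0^\tau v(\tau,y)X(y,0)\,dy .
\]
Dominated convergence and Fubini's theorem now give (v). \qed

\end{document}
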